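# Consistency of kernel-weighted specification tests under general distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-weighted test of a parametric conditional mean detects every fixed alternative when the regressors have a regular density. Its Gaussian null limit is known to extend to singular distributions. We show that its consistency does not, and we determine when it survives. With the product Epanechnikov kernel, some fixed alternative drives the power of the one-sided test to zero under every admissible bandwidth rule, data-driven or not, if and only if there are at least six regressors. More generally, take the kernel $(1-t^2)_+^m$, a distribution on $\mathbb R^q$ with singularity exponent $s$, and $\alpha$-Hölder alternatives. The maximum of the statistic over bandwidths in $[n^{-\gamma_1},n^{-\gamma_2}]$ is consistent if and only if $\gamma_2/\gamma_1\le 1-\{(1-s)q-2\alpha\}/(2m+3)$. A single bandwidth is consistent under all distributions exactly when the kernel is positive definite.

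## 1 Introduction

Smoothing the residuals is a standard way to check a regression model [6, 15]. Its main attraction is consistency against every fixed departure from the model, which Zheng [15] proved for a kernel-weighted U-statistic when the regressors have a smooth density. Kankanala and Zinde-Walsh [9] removed the density. They established the Gaussian null limit over classes $\mathcal D(s)$ that contain fractal and lower dimensional measures, and showed that singular components can raise local power in suitable directions.

We ask whether the test is still consistent over these classes. If $\delta$ is the difference between the true regression function and the model, the statistic estimates the drift
$$
D(h)=\mathbb E\Big[\delta(X_1)\delta(X_2)K\Big(\frac{X_1-X_2}{h}\Big)\Big]. \tag{1}
$$
With a bounded density $f_X$, the ratio $D(h)/h^q$ tends to $\mathbb E[\delta^2(X)f_X(X)]>0$. In general, most close pairs $(X_1,X_2)$ may come from a set of small probability on which $\delta$ changes sign. The drift can then be negative although $K$ is non-negative and $\delta$ is continuous. One might expect this to occur only at exceptional bandwidths. Whether that is true depends on the number of regressors.

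Consider products of the kernel $(1-t^2)_+^m$, distributions in $\mathcal D(s)$ on $\mathbb R^q$, and $\alpha$-Hölder departures. Put
$$
\kappa=(1-s)q-2\alpha,\qquad d=2m+3 .
$$
Theorems 3.7–3.9 establish three regimes.

| Range | Behavior under fixed alternatives |
|---|---|
| $\kappa\le 0$ | Every bandwidth sequence gives a consistent test. |
| $0<\kappa\le d$ | No single sequence does. The maximum over $[a_n,a_n^{1-\kappa/d}]$ does, and this exponent is sharp. |
| $\kappa>d$ | One alternative defeats all bandwidths simultaneously. |

The last regime begins at six regressors for the Epanechnikov kernel and at eight for the quartic kernel, the two examples given in [9]. With nine regressors, the alternative that escapes the Epanechnikov test can be an omitted linear term (Corollary 3.11). If the bandwidths are confined to a geometric grid, two regressors suffice for complete failure (Theorem 3.12).

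It is known that a kernel with a positive Fourier transform makes (1) positive. Fan and Li [3] use this to relate the fixed-bandwidth statistic to the test of Bierens [1]. The condition is imposed in [4, 13], and recent tests based on reproducing kernels have positive definiteness built in [2, 14]. We claim no novelty for this sufficient condition. We are not aware of earlier results on its necessity, or on the bandwidths needed for consistency under general distributions when it fails.

The number $d$ appears because $(1-t^2)_+^m$ is proportional to a marginal density of the uniform law on the unit sphere of $\mathbb R^d$. Lifting such variables to the sphere is a familiar device for Khinchine inequalities [12] and spherically symmetric random walks [10]. We use it to show that a weighted average of the kernel over bandwidths is positive definite up to a term at the smallest bandwidth. The closest analytic precedent is Koldobsky's work on the Busemann–Petty problem [11]. There $\|x\|_\infty^{-p}$, which is an average of uniform product kernels over all bandwidths, becomes positive definite at $p=q-3$. This matches the value $d=3$ for $m=0$.

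Section 2 sets out the model. Section 3 states the results and proves their positive parts, and Section 4 discusses their scope. The counterexamples are constructed in the supplement (Sections 5 and 6).

## 2 Framework and assumptions

We observe $n$ copies of $(Y,X)\in\mathbb R\times\mathbb R^q$ with
$$
Y=g(X,\beta_0)+\delta(X)+u ,
$$
where $\delta$ does not depend on $n$ and vanishes under the null hypothesis. Write $\hat u_i=Y_i-g(X_i,\hat\beta)$. For a bounded, measurable, even function $W$, let $W_h(x)=W(x/h)$ and
$$
\hat I_n[W]=\frac1{n(n-1)}\sum_{i\ne j}\hat u_i\hat u_jW(X_i-X_j).
$$
The statistic of [9, 15] is $\hat\tau_n(h)=n\hat I_n(h)/\hat\sigma_n(h)$, with $0/0=0$, where
$$
\hat I_n(h)=\hat I_n[K_h],\qquad \hat\sigma_n^2(h)=\frac2{n(n-1)}\sum_{i\ne j}\hat u_i^2\hat u_j^2K_h^2(X_i-X_j).
$$
The test rejects for large positive values. We also study
$$
T_n=\sup_{a_n\le h\le b_n}\hat\tau_n(h),
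$$
which dominates the statistic under any rule that selects a bandwidth from $[a_n,b_n]$.

### 2.1 Notation

The law of $X$ is $F$, and $\nu$ is the signed measure $\delta\,dF$. Set
$$
\mathcal E(W)=\iint W(x-y)\,d\nu(x)\,d\nu(y),\qquad v(W)=\|W*\nu\|_{L^\infty(F)} ,
$$
so that $D(h)=\mathcal E(K_h)$. Let $A(h)$ be (1) with $|\delta|$ in place of $\delta$. These definitions also apply when $F$ is any finite measure.

The closed cube with center $x$ and radius $h$ is $B(x,h)$, and
$$
[F]_s=\sup_{x,\;0<h\le1}\frac{F(B(x,h))}{h^{sq}},\qquad [\delta]_\alpha=\sup|\delta|+\sup_{x\neq y}\frac{|\delta(x)-\delta(y)|}{\|x-y\|_\infty^\alpha}.
$$
A tilde denotes the Fourier transform, $\widetilde W(\xi)=\int e^{i\xi\cdot x}W(x)\,dx$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the bandwidths. Limits of statistics are in probability.

### 2.2 Assumptions

**Assumption 1.** The pairs $(X_i,u_i)$ are i.i.d., $\mathbb E(u\mid X)=0$, and $\mathbb E[u^2+\delta^2(X)]<\infty$.

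**Assumption 2.** $K(x)=\prod_{i=1}^qk(x_i)$, where $k$ is a continuous even probability density. It vanishes outside $[-1,1]$, is continuously differentiable on $[-1,1]$, and is strictly decreasing on $[0,1]$.

**Assumption 3.** $\hat\beta-\beta_0=O_{\mathbb P}(n^{-1/2})$. Near $\beta_0$, the map $g(x,\cdot)$ is twice continuously differentiable, with gradient dominated by $G_1\in L^2(F)$ and Hessian dominated by $G_2\in L^1(F)$.

**Assumption 4.** $0<a_n\le b_n\le1$, $a_n\to0$ and $na_n^q\to\infty$.

These assumptions hold throughout. A single bandwidth is the case $a_n=b_n=h_n$. Under the alternative, $\beta_0$ is the pseudo-true value. For an integer $m\ge1$, we write $k_m$ for the density proportional to $(1-t^2)_+^m$, and $d=2m+3$ whenever $k=k_m$.

## 3 Main results

Section 3.1 reduces the behavior of the statistic to that of its drift, and Section 3.2 defines the alternatives. Section 3.3 contains the two facts that identify the threshold $d$. The theorems follow in Section 3.4.

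### 3.1 Bounds for the drift and the stochastic error

The first lemma, proved in Section 6.1, places no restriction on $F$.

**Lemma 3.1.** *For every $\eta>0$ there are a constant $C$ and events $\Omega_n$ with $\liminf\mathbb P(\Omega_n)\ge1-\eta$ such that, for all large $n$ and all bounded even $W$,*
$$
\mathbb E\big[\mathbf 1_{\Omega_n}|\hat I_n[W]-\mathcal E(W)|\big]\le C\big(n^{-1/2}v(W)+n^{-1}\|W\|_\infty\big).
$$
*Moreover, $\sup_{h>0}\hat\sigma_n(h)=O_{\mathbb P}(1)$.*

We shall compare $K$ with $P(x)=\prod_i(1-2|x_i|)_+^2$. The Fourier transform of $(1-|x|)^2_+$ is $4(t-\sin t)/t^3$. Hence, with $c_1=k(1/2)^{-q}$,
$$
\widetilde P(\xi)\ge c\prod_i(1+\xi_i^2)^{-1},\qquad 0\le P\le c_1K. \tag{2}
$$

**Lemma 3.2.** *Suppose $\nu\neq0$.*

*(i) If $W$ is continuous, even and compactly supported with $\widetilde W\ge0$, then*
$$
\mathcal E(W)=(2\pi)^{-q}\int\widetilde W|\widetilde\nu|^2,\qquad v(W)^2\le W(0)\mathcal E(W).
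$$
*If also $\widetilde W(0)>0$, then $\liminf_{h\downarrow0}h^{-q}\mathcal E(W_h)>0$.*

*(ii) We have $\mathcal E(P_h)\le c_1A(h)$, $\ \liminf_{h\downarrow0}h^{-q}A(h)>0$, and $\sup_x|\nu|(B(x,h))^2\le CA(h)$.*

*Proof.* (i) A continuous integrable function with a non-negative transform has an integrable transform. The two formulas follow from Fourier inversion and Cauchy–Schwarz. The last claim follows from $\widetilde{W_h}(\xi)=h^q\widetilde W(h\xi)$ and Fatou's lemma.

(ii) The first claim follows from (2). The second follows from (2) and part (i) applied to $P$ and $|\nu|$. For the third, cover $B(x,h)$ by $4^q$ cubes $Q$ of side $h/2$. Each satisfies $|\nu|(Q)^2\le c_1A(h)$. ∎

### 3.2 Classes of alternatives

For $0<s\le1$, the class $\mathcal D(s)$ of [9, Definition 3.6] consists of the probability measures with
$$
[F]_s<\infty\quad\text{and}\quad\mathbb E\Big[\liminf_{h\downarrow0}h^{-sq}F(B(X,h))\Big]>0 .
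$$
In [9] the upper bound is required only at almost every center. This is equivalent, because a cube of positive mass lies in a cube of twice the radius around such a center. We let $\mathcal D(0)$ be the class of all probability measures.

**Definition 3.3.** For $s,\alpha\in[0,1]$, let $\mathcal A(s,\alpha)$ be the set of pairs $(F,\delta)$ such that $F\in\mathcal D(s)$, $0<\mathbb E\delta^2(X)<\infty$ and, if $\alpha>0$, $\delta$ is $\alpha$-Hölder. Its index is $\kappa=(1-s)q-2\alpha$.

A statistic is *consistent over* $\mathcal A(s,\alpha)$ if it tends to $+\infty$ whenever the pair belongs to this set and Assumptions 1 and 3 hold.

A pair is *orthogonal* if $F$ has compact support not contained in a hyperplane, $\delta$ is continuous, $\mathbb E\delta(X)=0$ and $\mathbb E[X\delta(X)]=0$.

For an orthogonal pair in $\mathcal A(s,\alpha)$, the linear regression model is false and ordinary least squares satisfies Assumption 3. Our counterexamples therefore apply to that model with independent standard normal errors. When $s>0$, the same regressors and errors give a standard normal null limit by [9, Theorem 3.9].

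The index $\kappa$ bounds the cancellation in (1).

**Lemma 3.4.** *If $(F,\delta)\in\mathcal A(s,\alpha)$, then $0\le A(h)-D(h)=o(h^{q-\kappa})$ as $h\downarrow0$.*

*Proof.* Note that $q-\kappa=sq+2\alpha$. With $\delta_i=\delta(X_i)$,
$$
0\le A(h)-D(h)\le\tfrac12\mathbb E\big[(\delta_1-\delta_2)^2\mathbf 1\{\delta_1\delta_2<0\}K_h(X_1-X_2)\big].
$$
If $\alpha>0$, the integrand vanishes unless $0<|\delta_1|\le|\delta_1-\delta_2|\le Ch^\alpha$. The right side is then at most $Ch^{sq+2\alpha}\,\mathbb P(0<|\delta(X)|\le Ch^\alpha)$, and this probability tends to zero.

If $\alpha=0$, compare $\delta$ with a bounded uniformly continuous function $\delta^*$. The right side is at most $Ch^{sq}\{o(1)+\mathbb E(\delta-\delta^*)^2(X)\}$, and such functions are dense in $L^2(F)$. ∎

### 3.3 Averaging over bandwidths

In this section $k=k_m$. Let $f(\|y\|_2)$ be the convolution with itself of the indicator of the Euclidean ball of radius $1/2$ in $\mathbb R^d$, normalized so that $f(0)=1$. Then $0\le f\le1$, $f$ vanishes on $[1,\infty)$, and $f(\|\cdot\|_2)$ has a non-negative Fourier transform on $\mathbb R^d$.

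**Lemma 3.5.** *There are $C_0,c>0$, depending only on $m$ and $q$, such that for all $0<a\le b$ the kernel*
$$
L=\int_a^bh^{d-q-1}f(h/b)K_h\,dh+C_0a^{d-q}P_a
$$
*satisfies $\widetilde L\ge0$ everywhere and $\widetilde L(\xi)\ge cb^d$ for $\|\xi\|_\infty\le1/b$.*

*Proof.* By scaling we may take $a=1$. Then $\widetilde L=\Gamma+C_0\widetilde P$, where
$$
\Gamma(\xi)=\int_1^bh^{d-1}f(h/b)\widetilde K(h\xi)\,dh .
$$
Let $U_1,\dots,U_q$ be independent and uniform on the unit sphere of $\mathbb R^d$, and put $S=\sum_i\xi_iU_i$. The projection of $U_i$ on any unit vector has density $k_m$. Hence $\widetilde K(\|y\|_2\,\xi)=\mathbb Ee^{iy\cdot S}$ for every $y\in\mathbb R^d$. Polar coordinates give
$$
\int_0^bh^{d-1}f(h/b)\widetilde K(h\xi)\,dh=c\,\mathbb E\int_{\mathbb R^d}f(\|y\|_2/b)e^{iy\cdot S}\,dy\ge0. \tag{3}
$$

Integrating by parts $m+1$ times shows that $|\widetilde k(t)|\le C|t|^{-(m+1)}$. Let $j$ be the number of coordinates with $|\xi_i|\ge1$, and let $\Pi$ be the product of $|\xi_i|^{-(m+1)}$ over these coordinates. Since $|\widetilde k|\le1$ and $d-1=2(m+1)$,
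$$
h^{d-1}|\widetilde K(h\xi)|\le C\,\Pi\,h^{(2-j)(m+1)} .
$$
If $j\ge3$, the right side is integrable over $[1,\infty)$, so $|\Gamma(\xi)|\le C\Pi$. If $j\le2$, it is integrable over $[0,1]$, so (3) gives $\Gamma(\xi)\ge-C\Pi$. As $m\ge1$, (2) implies $\Pi\le C\widetilde P(\xi)$. Thus $\widetilde L\ge0$ for large $C_0$.

If $\|\xi\|_\infty\le1/b$, then $\widetilde K(h\xi)\ge(\cos1)^q$ for $h\le b$, and $\widetilde P(\xi)\ge c$. Therefore $\widetilde L(\xi)\ge c\int_0^bh^{d-1}f(h/b)\,dh$, which is a positive multiple of $b^d$. ∎

Positivity is lost as soon as the exponent $d$ in the weight is raised. For a function $\psi_1$ on $\mathbb R$, write
$$
\Phi_1(t)=\iint k\Big(\frac{x-y}t\Big)\psi_1(x)\psi_1(y)\,dx\,dy .
$$

**Lemma 3.6.** *Let $\psi_1=\phi^{(2m+1)}$ for a real nonzero $\phi\in C_c^\infty(-1,1)$. Then $\Phi_1(t)=0$ for $t\ge2$, and for $0<\epsilon<2$,*
$$
\int_0^\infty t^{d+\epsilon-2}\,\Phi_1(t)\,dt<0 .
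$$

*Proof.* The function $\psi_1$ is orthogonal to polynomials of degree at most $2m$, which gives the first claim. For $|z|\le2$, write the integral over $[|z|,2]$ below as the difference of those over $[0,2]$ and $[0,|z|]$:
$$
\int_{|z|}^2t^{d+\epsilon-2}\Big(1-\frac{z^2}{t^2}\Big)^mdt=p(z)-|z|^{2m+2+\epsilon}\int_0^1t^{d+\epsilon-2}(1-t^{-2})^m\,dt .
$$
Here $p$ is a polynomial of degree $2m$, and the last integral is finite with sign $(-1)^m$. The integral in the lemma is therefore a positive multiple of
$$
(-1)^{m+1}\iint|x-y|^{2m+2+\epsilon}\psi_1(x)\psi_1(y)\,dx\,dy .
$$
Integrate by parts $m+1$ times in each variable, and put $\varphi=\phi^{(m)}$. We obtain a positive multiple of
$$
\iint|x-y|^\epsilon\varphi(x)\varphi(y)\,dx\,dy=-c\int|\widetilde\varphi(\xi)|^2|\xi|^{-1-\epsilon}\,d\xi<0 .
$$
The equality uses $\int\varphi=0$ and the classical formula $|z|^\epsilon=c\int(1-\cos\xi z)|\xi|^{-1-\epsilon}d\xi$. ∎

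### 3.4 Consistency

We begin with one bandwidth and a general kernel.

**Theorem 3.7.** *Let $h_n\to0$ and $nh_n^q\to\infty$.*

*(i) If $\kappa\le0$ or $\widetilde k\ge0$, then $\hat\tau_n(h_n)$ is consistent over $\mathcal A(s,\alpha)$.*

*(ii) Otherwise there is an orthogonal pair in $\mathcal A(s,\alpha)$ for which $\hat\tau_n(h_n)\to-\infty$ along a subsequence.*

*Proof of (i).* For small $h$ we have $D(h)\ge ch^q$ and $v(K_h)^2\le CD(h)$. If $\widetilde k\ge0$, this is Lemma 3.2(i). If $\kappa\le0$, Lemmas 3.4 and 3.2(ii) give $D(h)/A(h)\to1$, and both bounds follow from Lemma 3.2(ii). Since $nD(h_n)\to\infty$, Lemma 3.1 yields $\hat I_n(h_n)/D(h_n)\to1$, and then $\hat\tau_n(h_n)\to\infty$. ∎

By Lemma 3.6, no kernel $k_m$ has a non-negative transform. The next theorem gives the range of bandwidths needed to compensate.

**Theorem 3.8.** *Let $k=k_m$ and $0<\kappa\le d$.*

*(i) If $a_n^{d-\kappa}=O(b_n^d)$, then $T_n$ is consistent over $\mathcal A(s,\alpha)$. More precisely, there is $c>0$ such that $\sup_{a_n\le h\le b_n}\hat I_n(h)\ge ca_n^q$ with probability tending to one.*

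*(ii) If $b_n\le a_n^\gamma$ infinitely often for some $\gamma>1-\kappa/d$, there is an orthogonal pair in $\mathcal A(s,\alpha)$ for which $T_n\to-\infty$ along a subsequence.*

*Proof of (i).* Choose $b_0\le1$ such that $\widetilde\nu$ does not vanish identically on $B(0,1/b_0)$. Write $a=a_n$ and $b=\min(b_n,b_0)$. For large $n$ we have $a\le b$, and still $a^{d-\kappa}=O(b^d)$. With $L$ as in Lemma 3.5, Lemma 3.2(i) gives
$$
\mathcal G:=\mathcal E(L)+a^{d-q}A(a)\ge cb^d .
$$
Let $C_1=C_0c_1+1$ and
$$
W=\int_a^bh^{d-q-1}f(h/b)K_h\,dh+C_1a^{d-q}K_a=L+a^{d-q}(C_1K_a-C_0P_a).
$$
This is a positive mixture of the kernels $K_h$ with $a\le h\le b$. Its total weight $\Lambda$ satisfies
$$
a^{d-q}\le\Lambda\le Ca^{-q}b^d\le Ca^{-q}\mathcal G. \tag{4}
$$
By Lemmas 3.2(ii) and 3.4,
$$
\mathcal E(W)\ge\mathcal G-C_1a^{d-q}\{A(a)-D(a)\}=\mathcal G-o(a^{d-\kappa})=(1-o(1))\,\mathcal G .
$$
Both $\|W\|_\infty$ and $L(0)$ are at most $C\Lambda$. Lemma 3.2 then gives
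$$
v(W)^2\le C\{L(0)\mathcal E(L)+a^{2(d-q)}A(a)\}\le C\Lambda\mathcal G .
$$
By (4), $\Lambda/(n\mathcal G)\le C/(na^q)\to0$. Lemma 3.1 therefore shows that $\hat I_n[W]\ge\mathcal G/2$ with probability tending to one. On this event,
$$
\sup_{a\le h\le b}\hat I_n(h)\ge\frac{\mathcal G}{2\Lambda}\ge ca^q .
$$
Since $\sup_h\hat\sigma_n(h)=O_{\mathbb P}(1)$, it follows that $T_n\to\infty$. ∎

**Remark 1 (On critical values).** Part (i) allows any critical values of order $o(na_n^q)$. Under the null hypothesis, Lemma 3.1 and the block decomposition in the proof of Lemma 5.1 give $\sup_{a_n\le h\le b_n}n|\hat I_n(h)|=O_{\mathbb P}(\log n)$ for every $F$. If $na_n^q/\log n\to\infty$, the unstudentized maximum thus yields a test whose two error probabilities both vanish.

Beyond $\kappa=d$, no range of bandwidths helps. The alternative no longer depends on the bandwidths, and the failure occurs along the full sequence.

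**Theorem 3.9.** *Let $k=k_m$ and $\kappa>d$. There is an orthogonal pair in $\mathcal A(s,\alpha)$ such that $D(h)<0$ for all $0<h\le1$, and $T_n\to-\infty$ for all sequences $a_n,b_n$ satisfying Assumption 4.*

The three theorems combine into one criterion.

**Corollary 3.10.** *Let $k=k_m$, $a_n=n^{-\gamma_1}$ and $b_n=n^{-\gamma_2}$, where $0<\gamma_1<1/q$ and $0\le\gamma_2\le\gamma_1$. Then $T_n$ is consistent over $\mathcal A(s,\alpha)$ if and only if*
$$
\frac{\gamma_2}{\gamma_1}\le1-\frac{(1-s)q-2\alpha}{2m+3}.
$$
*In particular, the maximum over $[a_n,1]$ detects every square integrable departure under every distribution if and only if $q\le2m+3$.*

For example, with one unrestricted regressor and the Epanechnikov kernel, a search that starts at $a_n$ must extend to $a_n^{4/5}$.

The irregularity in Theorem 3.9 can be placed entirely in the distribution, leaving a linear alternative.

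**Corollary 3.11.** *Let $k=k_m$ and $q\ge2m+7$. There is a compactly supported $F\in\mathcal D(s)$, for some $s>0$, with the following property. Suppose that $\mathbb E(Y\mid X)$ is affine with a nonzero coefficient on the last regressor. Fit $Y$ by least squares on a constant and the other $q-1$ regressors, and compute $T_n$ using all $q$ regressors. Then $T_n\to-\infty$ for all sequences satisfying Assumption 4.*

Bandwidth searches are usually restricted to a geometric grid, as in [4, 7]. For the present statistic this restriction changes the answer, however fine the grid.

**Theorem 3.12.** *Let $k=k_1$, $q\ge2$ and $0<\lambda<1$. For some $s,\alpha>0$ there is an orthogonal pair in $\mathcal A(s,\alpha)$ such that, for every sequence $a_n$ satisfying Assumption 4,*
$$
\max\{\hat\tau_n(\lambda^j):\ j\in\mathbb Z,\ a_n\le\lambda^j\le1\}\to-\infty .
$$

## 4 Discussion

Under a bounded density, the choice of kernel has no bearing on consistency. Under general distributions it is decisive, and searching over bandwidths compensates for the kernel $k_m$ exactly up to $\kappa=2m+3$. The remedy is simple. The fourfold convolution of the uniform density on $[-1/4,1/4]$ meets the kernel assumption of [9] and has a non-negative transform. It retains the null theory of [9] and, by Theorem 3.7, is consistent under every distribution.

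Our counterexamples are worst-case constructions. The departure lives on an absolutely continuous component with an unbounded density, and it vanishes on the Cantor component that places $F$ in $\mathcal D(s)$. They do not conflict with [9, Theorem 3.10], whose condition for local power requires the departure to be present where $F$ is most concentrated.

The results concern the usual one-sided test. A two-sided test would reject in our examples wherever the statistic diverges to $-\infty$, and we have not determined when that version is consistent. Also open are the threshold for kernels outside the family $k_m$, and the case $q=2m+6$ of Corollary 3.11. For $q\le2m+5$, its conclusion is ruled out by Corollary 3.10 with $s=0$ and $\alpha=1$.

---

# Supplement

Let $\dot K(x)=-x\cdot\nabla K(x)$ on $(-1,1)^q$ and $\dot K=0$ elsewhere. For each $x$, the map $h\mapsto K_h(x)$ is locally Lipschitz, with derivative $\dot K_h(x)/h$ almost everywhere. Put $V(h)=v(K_h)+v(\dot K_h)$ and $\lambda^{\mathbb Z}=\{\lambda^j:j\in\mathbb Z\}$. Each counterexample will satisfy
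$$
D(h)\le-\Theta(h),\qquad h^q+V(h)^2\le C_*\Theta(h) \tag{S1}
$$
for a suitable power function $\Theta$.

## 5 Auxiliary lemmas

**Lemma 5.1.** *Let $\mathcal H_n$ be $[a_n,b_n]$, or its nonempty intersection with a fixed grid $\lambda^{\mathbb Z}$. Suppose that along a subsequence (S1) holds on $\mathcal H_n$ with $\Theta(h)=c_nh^\zeta$, where $\zeta\in\mathbb R$ and $C_*$ are fixed. Then $\sup_{\mathcal H_n}\hat\tau_n\to-\infty$ along that subsequence.*

*Proof.* Let $Z(h)=\hat I_n(h)-D(h)$, and split $\mathcal H_n$ into the blocks $\mathcal H_n\cap[2^ja_n,2^{j+1}a_n]$, $j\ge0$. On each block, $\Theta$ varies by a bounded factor. In the grid case each block has a bounded number of points. If the block is an interval $[h_1,h_2]$, then
$$
\sup_{[h_1,h_2]}|Z|\le|Z(h_1)|+\int_{h_1}^{h_2}\big|\hat I_n[\dot K_h]-\mathcal E(\dot K_h)\big|\,\frac{dh}h .
$$
In both cases, Lemma 3.1 and (S1) bound the expectation of $\mathbf 1_{\Omega_n}\sup|Z|/\Theta$ over block $j$ by $C(n2^{jq}a_n^q)^{-1/2}$. The sum of these bounds tends to zero, and $\eta$ is arbitrary. Hence $\hat I_n(h)\le-\Theta(h)/2\le-ca_n^q$ on all of $\mathcal H_n$ with probability tending to one. The claim follows from $\sup_h\hat\sigma_n(h)=O_{\mathbb P}(1)$. ∎

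A *profile* is a real function $\psi\in C_c^\infty((-1,1)^q)$ that is orthogonal to the affine functions. When $k=k_m$, we call it *balanced* if it is the $(2m+1)$-st derivative in $x_1$ of a function in $C_c^\infty((-1,1)^q)$. Define
$$
\Phi(t)=4^{-q}\iint K_t(x-y)\psi(x)\psi(y)\,dx\,dy .
$$
This function is continuous and satisfies $|\Phi(t)|\le Ct^q$. For a balanced profile it vanishes on $[2,\infty)$.

**Lemma 5.2.** *(i) If $\widetilde k$ takes a negative value, some profile has $\Phi(t_0)<0$ for some $t_0>0$.*

*(ii) Let $k=k_m$ and $q-d-2<\zeta<q-d$. There are a balanced profile, $\lambda\in(0,1)$, $M\ge1$ and $c>0$ such that*
$$
\sum_{r\in\mathcal R}r^\zeta\,\Phi(h/r)\le-ch^\zeta \tag{S2}
$$
*for every $h>0$ and every $\mathcal R\subset\lambda^{\mathbb Z}$ that contains $\lambda^{\mathbb Z}\cap[h/2,Mh]$.*

*(iii) Let $k=k_1$ and $q\ge2$, and let $\lambda\in(0,1)$ be given. There are $\zeta\in(0,q)$, a balanced profile, $M$ and $c$ for which the conclusion of (ii) holds at every $h\in\lambda^{\mathbb Z}$.*

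*Proof.* We take $\psi(x)=\psi_1(x_1/\rho)\prod_{i\ge2}\chi(x_i)$, where $0<\rho\le1$ and $\chi\in C_c^\infty(-1,1)$ is non-negative with $\int\chi^2=1$. The function $e(t)=\iint k((x-y)/t)\chi(x)\chi(y)\,dx\,dy$ satisfies $0<e(t)\le t$ and $e(t)/t\to1$ as $t\downarrow0$. Hence
$$
4^q\rho^{-q-1}\Phi(\rho t)=\Phi_1(t)\{e(\rho t)/\rho\}^{q-1}\longrightarrow t^{q-1}\Phi_1(t)\qquad(\rho\downarrow0), \tag{S3}
$$
and the convergence is dominated by $t^{q-1}|\Phi_1(t)|$.

(i) Choose a real nonzero Schwartz function $\phi$ whose transform is supported where $\widetilde k<0$. Then $\iint k(x-y)\phi''(x)\phi''(y)\,dx\,dy<0$. The inequality persists for a close enough approximation of $\phi$ in $C_c^\infty(\mathbb R)$. Rescale its second derivative to obtain $\psi_1$ supported in $(-1,1)$, and take $\rho=1$.

(ii) Take $\psi_1$ from Lemma 3.6, with $\epsilon=q-d-\zeta$. By (S3), $\int_0^\infty t^{-\zeta-1}\Phi(t)\,dt<0$ for small $\rho$. Fix such a $\rho$. The function $t^{-\zeta}\Phi(t)$ is continuous, vanishes for $t\ge2$, and is $O(t^{q-\zeta})$. Its Riemann sums in $\log t$ therefore converge to this integral as the mesh tends to zero, uniformly in the position of the grid. For $\lambda$ close to one and all $h>0$,
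$$
\sum_{r\in\lambda^{\mathbb Z}}r^\zeta\Phi(h/r)=h^\zeta\sum_{t\in h\lambda^{\mathbb Z}}t^{-\zeta}\Phi(t)\le-2ch^\zeta .
$$
The terms with $r\le h/2$ vanish. Those with $r>Mh$ have total absolute value at most $CM^{\zeta-q}h^\zeta$. A large $M$ gives (S2).

(iii) Let $\psi_1=\varphi'$ and $R(z)=\int\varphi(y+z)\varphi(y)\,dy$. Then $\Phi_1(t)=-\int k_1(z/t)R''(z)\,dz$, and integration by parts gives
$$
\sum_{t\in\lambda^{\mathbb Z}}t\,\Phi_1(t)=3\ell(R),\qquad \ell(R):=\sum_{t\in\lambda^{\mathbb Z}}\Big\{\frac1t\int_0^tR(z)\,dz-R(t)\Big\}.
$$
Let $\varphi_0$ be the second derivative of a real nonzero function in $C_c^\infty(\mathbb R)$, and let $R_0$ be its autocorrelation. Then $R_0$ is even, $R_0(0)>0$, $\int R_0=0$, and $\ell(R_0)$ is finite.

Put $x_0=0$ and $\omega_0=1$, and put $x_i=\lambda^i$ and $\omega_i=J^{-1/2}$ for $1\le i\le J$. For $\eta\in\lambda^{\mathbb Z}$, take
$$
\varphi(x)=\sum_{i=0}^J\omega_i\,\varphi_0\Big(\frac{x-x_i}\eta\Big),\qquad\text{so that}\qquad R(z)=\eta\sum_{i,l}\omega_i\omega_l\,R_0\Big(\frac{z-x_i+x_l}\eta\Big).
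$$
The diagonal terms contribute $2\eta\,\ell(R_0)$ to $\ell(R)$. The integral of $R_0$ over each half-line is zero. So for fixed $y\ne0$ and small $\eta$, the value of $\ell$ at $R_0((\cdot-y)/\eta)$ is $-R_0(0)$ if $y\in\lambda^{\mathbb Z}$, and zero otherwise. Keeping only the off-diagonal pairs $(i,0)$, we obtain
$$
\ell(R)\le\eta\{2\ell(R_0)-\sqrt J\,R_0(0)\},
$$
which is negative if $J$ is large and $\eta$ is then chosen small.

Rescaling by a power of $\lambda$ puts the support of $\psi_1$ in $(-1,1)$ and preserves this sign. By dominated convergence, $\sum_{t\in\lambda^{\mathbb Z}}t^{1-\epsilon}\Phi_1(t)<0$ for some $\epsilon\in(0,1)$. Put $\zeta=q-2+\epsilon$. By (S3) with small $\rho\in\lambda^{\mathbb Z}$, we have $\sum_{t\in\lambda^{\mathbb Z}}t^{-\zeta}\Phi(t)<0$. The truncation argument of (ii) completes the proof. ∎

We now place copies of a profile on grids. Fix exponents $e_1,\dots,e_q\in[0,1)$ with sum $sq$, intervals $I_i$ of lengths $l_i\le1$, and a radius $r$. Put $N_i=\lceil r^{-e_i}\rceil$ and assume that $l_i/N_i\ge4r$. Divide $I_i$ into $N_i$ equal parts, and let $\mathcal Z$ be the product of the sets of midpoints. It has $N$ points, with $r^{-sq}\le N\le2^qr^{-sq}$.

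The *layer* with radius $r$, mass $w$ and height $\theta$ is the pair
$$
F^\circ=\frac wN\sum_{z\in\mathcal Z}\mathrm{Unif}(B(z,r)),\qquad\delta^\circ(x)=\theta\sum_{z\in\mathcal Z}\psi\Big(\frac{x-z}r\Big).
$$
The cubes $B(z,r)$ are its *cells*, and $p=w^2\theta^2/N$ is its *strength*.

**Lemma 5.3.** *(i) A layer satisfies $[F^\circ]_s\le5^qw/\prod_il_i$ and $[\delta^\circ]_\alpha\le C\theta r^{-\alpha}$.*

*(ii) Consider a sum of layers with a common profile, radii $r_j$, strengths $p_j$, and summable masses and heights. Fix $h>0$. Suppose that any two distinct cells $B(z,r)$ and $B(z',r')$ satisfy one of the following:*

*(a) $\|z-z'\|_\infty>r+r'+h$;*

*(b) the profile is balanced, $z_1=z_1'$ and $\|z-z'\|_\infty\ge2(r+r')$.*

*Then*
$$
D(h)=\sum_jp_j\Phi(h/r_j),\qquad V(h)^2\le C\sup_jp_j .
$$
*If the profile is balanced and $p_j=c_0r_j^\zeta$ with $\zeta<q$, then $V(h)^2\le Cc_0h^\zeta$. The constants depend only on $K$, $\psi$ and $\zeta$.*

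*Proof.* (i) The measure $F^\circ/w$ is a product. For $h\le r$, its $i$-th factor gives an interval of radius $h$ mass at most $h/(rN_i)\le h^{e_i}$. For $r\le h\le1$, the mass is at most $4h/l_i+1/N_i\le5h^{e_i}/l_i$. This proves the first bound. The second holds because $\delta^\circ$ is bounded by $C\theta$ and has Lipschitz constant at most $C\theta/r$.

(ii) Let $W$ be $K$ or $\dot K$, and let $x\in B(z',r')$. We claim that
$$
\int W_h(x-y)\,\psi\Big(\frac{y-z}r\Big)dy=0 .
$$
This is clear under (a). If (b) holds and (a) fails, then $h\ge r+r'$, so $|x_1-y_1|<h$ throughout the interior of $B(z,r)$. There $W_h(x-y)$ is a polynomial of degree at most $2m$ in $y_1$, and the integral over $y_1$ vanishes. The same argument shows that, for a balanced profile, the integral vanishes for $x\in B(z,r)$ when $h\ge2r$.

Thus each cell interacts only with itself. A cell contributes $(w\theta/N)^2\Phi(h/r)$ to $D(h)$, and on it
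$$
|W_h*\nu|^2\le C(w\theta/N)^2\min(1,h/r)^{2q}\le Cp\,\min(1,h/r)^{2q}.
$$
This proves the two displayed claims. For the last claim, only radii $r>h/2$ matter, and for these $r^\zeta(h/r)^{2q}\le Ch^\zeta$. ∎

A compactly supported sum of layers with disjoint cells, for which the bounds in (i) are summable, is *completed* as follows. If $0<s<1$, add the product of $q$ self-similar Cantor measures of dimension $s$, placed at distance greater than one from all the cells. This measure gives mass of exact order $h^{sq}$ to small cubes of radius $h$ centered in its support [8]. If $s=0$, add nothing. Then normalize the total mass.

The result is an orthogonal pair in $\mathcal A(s,\alpha)$. For $h\le1$, completion multiplies $D$, $A$ and $V^2$ by one positive constant, so it preserves (S1) up to constants.

**Lemma 5.4.** *Let $s<1$, let $b_n\to0$ along an infinite set $\mathcal N$, and fix $\zeta$ and $C_*$. Suppose that for every cube $Q\subset[0,1]^q$ and all large $n\in\mathcal N$ there is a finite sum of layers $(F^n,\delta^n)$, with disjoint cells in $Q$, that satisfies (S1) on $[a_n,b_n]$ with $\Theta_n(h)=c_nh^\zeta$. Suppose also that, for each $Q$,*
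$$
[F^n]_s+[\delta^n]_\alpha\to0,\qquad\inf_{a_n\le h\le b_n}h^{-q}\Theta_n(h)\to\infty .
$$
*Then $T_n\to-\infty$ along a subsequence for some orthogonal pair in $\mathcal A(s,\alpha)$.*

*Proof.* Let $Q_l=[4^{-l},2\cdot4^{-l}]^q$ for $l\ge1$. Its distance from the other such cubes is at least $4^{-l}/2$. We choose increasing indices $n_l\in\mathcal N$ and corresponding pairs $(F_l,\delta_l)$ in $Q_l$ recursively. Write $\nu_l=\delta_l\,dF_l$, and let $M_l\ge1$ bound the Lebesgue density of $\sum_{i<l}|\nu_i|$. Take $n_l$ so large that
$$
b_{n_l}<4^{-l}/2,\qquad[F_l]_s+[\delta_l]_\alpha\le2^{-l}\prod_{i<l}a_{n_i}^q,\qquad\Theta_{n_l}(h)\ge lM_l^2h^q\ \text{ on }[a_{n_l},b_{n_l}].
$$
Sum these pairs, and let $h\in[a_{n_l},b_{n_l}]$. The measures $\nu_i$ with $i>l$ have combined total variation at most $a_{n_l}^q$. Hence $|\nu-\nu_l|(B(x,h))\le CM_lh^q$ for all $x$. No other cube lies within distance $h$ of $Q_l$, and $|\nu|(\mathbb R^q)\le1$. Therefore
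$$
D(h)\le-\Theta_{n_l}(h)+CM_lh^q,\qquad V(h)\le\{C_*\Theta_{n_l}(h)\}^{1/2}+CM_lh^q .
$$
For large $l$, this gives (S1) with $\Theta_{n_l}/2$ and a constant independent of $l$. Complete the sum and apply Lemma 5.1. ∎

## 6 Proofs

### 6.1 Lemma 3.1

Let $\Omega_n=\{\|\hat\beta-\beta_0\|_2\le C_\eta n^{-1/2}\}$ with $C_\eta$ large. Put $y_i=\delta(X_i)+u_i$ and $\dot g_i=\nabla_\beta g(X_i,\beta_0)$, and write
$$
\hat u_i=y_i-\Delta_i,\qquad\Delta_i=(\hat\beta-\beta_0)'\dot g_i+\rho_i .
$$
On $\Omega_n$, for large $n$, we have $|\Delta_i|\le Cn^{-1/2}G_1(X_i)$ and $|\rho_i|\le Cn^{-1}G_2(X_i)$. Let $U[x,y]$ be the average of $x_iy_jW(X_i-X_j)$ over $i\ne j$. Then
$$
\hat I_n[W]=U[y,y]-2(\hat\beta-\beta_0)'U[\dot g,y]-2U[\rho,y]+U[\Delta,\Delta].
$$
On $\Omega_n$, the last two terms have expected absolute value at most $C\|W\|_\infty/n$.

The U-statistic $U[y,y]$ has mean $\mathcal E(W)$, and the conditional mean of its kernel given the first observation is $y_1(W*\nu)(X_1)$. Hoeffding's variance formula [5] gives
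$$
\operatorname{Var}U[y,y]\le C\big(n^{-1}v(W)^2+n^{-2}\|W\|_\infty^2\big).
$$
The mean of $U[\dot g,y]$ is $\mathbb E[\dot g_1(W*\nu)(X_1)]$, whose norm is at most $Cv(W)$. Each of its coordinates has variance at most $C\|W\|_\infty^2/n$. Together these bounds prove the first claim.

Finally, for every $h$,
$$
\hat\sigma_n^2(h)\le4K(0)^2\Big(n^{-1}\sum_i\hat u_i^2\Big)^2=O_{\mathbb P}(1).\qquad∎
$$

### 6.2 Theorem 3.7(ii)

Since $\kappa>0$, we have $s<1$. Take the profile of Lemma 5.2(i) and put $\epsilon=\kappa/5$. Given a cube $Q$, use one layer built on its sides, with
$$
r=h_n/t_0,\qquad e_i=s,\qquad w=r^\epsilon,\qquad\theta=r^{\alpha+\epsilon}.
$$
The grid spacing is of order $r^s$, so condition (a) of Lemma 5.3 holds at $h_n$ for large $n$. The strength $p$ is of exact order $h_n^{q-\epsilon}$. Lemma 5.3 gives
$$
D(h_n)=-p|\Phi(t_0)|,\qquad V(h_n)^2\le Cp,\qquad[F^n]_s+[\delta^n]_\alpha=O(h_n^\epsilon).
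$$
Lemma 5.4 applies with $\zeta=0$. ∎

### 6.3 Theorem 3.8(ii)

By decreasing $\gamma$ we may assume that $0<\gamma<1$. Choose $d'\in(d,d+2)$ such that $\epsilon:=(\gamma d'-d'+\kappa)/5>0$. Put $\zeta=q-d'$, and take $\psi,\lambda,M$ from Lemma 5.2(ii).

Since $\gamma>1-\kappa$, we have $sq\le q-\kappa<q-1+\gamma$. There are therefore exponents $e_1\in[0,\gamma)$ and $e_2,\dots,e_q\in[0,1)$ with sum $sq$.

Let $\mathcal N=\{n:b_n\le a_n^\gamma\}$. For $n\in\mathcal N$, write $a=a_n$, $b=a^\gamma$ and $\mathcal R=\lambda^{\mathbb Z}\cap[a/2,Mb]$. This set has $J=O(\log(1/a))$ elements. Given a cube $Q$, divide its first side into $J$ equal intervals, one for each $r\in\mathcal R$. On that interval and the other sides of $Q$, build a layer with radius $r$, mass $w=a^\epsilon$ and strength
$$
p=c_0r^\zeta,\qquad c_0=a^{-\epsilon}b^{d'}=a^{d'-\kappa+4\epsilon}.
$$

Distinct first coordinates of cell centers differ by at least $c_Qa^{e_1}/J$, which is of larger order than $b$. For large $n$, the layers are thus well defined, and such cells satisfy (a) for all $h\le b$. Cells with equal first coordinates belong to one layer and satisfy (b). By Lemma 5.3 and (S2), for $a\le h\le b$,
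$$
D(h)\le-c\,c_0h^\zeta,\qquad V(h)^2\le Cc_0h^\zeta,\qquad c_0h^{\zeta-q}=a^{-\epsilon}(b/h)^{d'}\ge a^{-\epsilon},
$$
with $c,C$ independent of $Q$.

Since $d'>\kappa$ and $r\ge a/2$, the heights satisfy
$$
\theta^2=pN/w^2\le Ca^{2\epsilon}r^{2\alpha}(a/r)^{d'-\kappa}\le Ca^{2\epsilon}r^{2\alpha}.
$$
Hence $[F^n]_s+[\delta^n]_\alpha=O(J^2a^\epsilon)\to0$, and Lemma 5.4 applies. ∎

### 6.4 Theorem 3.9

Choose $\zeta$ with $\max(q-\kappa,\,q-d-2)<\zeta<q-d$, and define $\epsilon>0$ by $\zeta=sq+2\alpha+4\epsilon$. Take $\psi,\lambda,M$ from Lemma 5.2(ii). Since $sq<q-d<q-2$, we may use the exponents
$$
e_1=e_2=0,\qquad e_i=\frac{sq}{q-2}\quad(i\ge3).
$$
Fix a small $r_0$. For each $r\in\lambda^{\mathbb Z}$ with $r\le r_0$, build a layer with radius $r$, mass $r^\epsilon$ and strength $r^\zeta$. Take $I_2$ to be the unit interval centered at $4r/(1-\lambda)$, and $I_i=[-1/2,1/2]$ for $i\neq2$. The height is at most $Cr^{\alpha+\epsilon}$, so the bounds of Lemma 5.3(i) are summable over the layers.

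All cell centers have first coordinate zero. Centers in layers with radii $r>r'$ differ by at least $4r$ in the second coordinate. Every pair of cells therefore satisfies (b). By Lemma 5.3 and (S2), condition (S1) holds with $\Theta(h)=ch^\zeta$ for all $h\le r_0/M$.

For the next proof we also record that, in the same range,
$$
A(h)\le Ch^\zeta. \tag{S4}
$$
Indeed, a cell of radius $r>h$ is at distance greater than $h$ from every other cell. Such cells contribute at most $C\sum_{r>h}r^\zeta(h/r)^q\le Ch^\zeta$. On the remaining layers $|\delta|\le Ch^{\alpha+\epsilon}$. Their total mass is at most $Ch^\epsilon$, and their mass in any cube of radius $h$ is at most $Ch^{sq+\epsilon}$. They contribute at most $Ch^{sq+2\alpha+4\epsilon}=Ch^\zeta$.

Dilate the sum so that (S1) and (S4) hold, with new constants, for all $0<h\le1$. Complete it and apply Lemma 5.1. ∎

### 6.5 Corollary 3.11

Since $q-3>d$, there is $s'>0$ with $(1-s')(q-1)-2>d$. Let $(\bar F,\bar\delta)\in\mathcal A(s',1)$ be the pair on $\mathbb R^{q-1}$ constructed in Section 6.4, with corresponding functions $\bar D$ and $\bar A$. For $\bar X\sim\bar F$ and small $\eta>0$, set
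$$
X=(\bar X,\ \eta\bar\delta(\bar X)).
$$
If $\eta[\bar\delta]_1\le1$, this map is an isometry for the maximum norm. The law of $X$ then belongs to $\mathcal D(s'(q-1)/q)$.

The departure is $\delta(x)=tx_q$ for some $t\ne0$. It is orthogonal to the constant and to $\bar X$, so least squares satisfies Assumption 3. When $\|\bar X_1-\bar X_2\|_\infty\le h$, the last factor of $K_h(X_1-X_2)$ differs from $k(0)$ by at most $C\eta$. By (S4), for small $\eta$ and all $h\le1$,
$$
D(h)\le t^2\eta^2\{k(0)\bar D(h)+C\eta\bar A(h)\}\le-ch^\zeta .
$$
Lemma 3.2(ii) gives $V(h)^2\le CA(h)\le C\bar A(h)\le Ch^\zeta$. Lemma 5.1 applies. ∎

### 6.6 Theorem 3.12

Take $\zeta$ and $\psi$ from Lemma 5.2(iii). Repeat the construction of Section 6.4 with all $e_i=0$ and $w=\theta=r^{\zeta/4}$. Each layer is now a single cell of strength $r^\zeta$, and every pair of cells satisfies (b). Thus (S1) holds with $\Theta(h)=ch^\zeta$ at all small $h\in\lambda^{\mathbb Z}$. After a dilation by a power of $\lambda$, it holds at all grid points $h\le1$.

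A single cell satisfies $[F^\circ]_s\le wr^{-sq}$ and $[\delta^\circ]_\alpha\le C\theta r^{-\alpha}$ for all $s,\alpha\in(0,1)$. These bounds are summable over the layers when $sq<\zeta/4$ and $\alpha<\zeta/4$. Complete the sum for such $s$ and $\alpha$, and apply the grid case of Lemma 5.1. ∎
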